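\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hx}{\mathcal{H}_x}
\newcommand{\dn}{^{\downarrow}}

\title{Should Users See the Same Arms?\\ Extremal Designs for the Laplacian Kernelized Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Amini evaluate the information gain of the Laplacian kernelized bandit under a \emph{regular design}, in which all users see the same arms, and use this value as a proxy for other designs. We ask how the regular design compares with the designs that give each user the same Gram matrix. We prove that it is the least informative one, for every user kernel and arm kernel. The determinant inequality behind this contains those of Fiedler and Oppenheim. For the Laplacian kernel, the regular design is also worst for all users simultaneously: its vector of squared estimation errors equals, in law, that of any competing design plus an independent nonnegative vector. This comparison extends to users with unequal data, and in that form it holds \emph{only} for Laplacian kernels, up to rescaling the users. We also find the exact range of the information gained by any group of users. On unweighted graphs, the regular design underestimates the total information gain by a factor of at most $1+1/\rho$, and this factor is sharp.
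\end{abstract}

\section{Introduction}

A platform that serves related users can try the same arms on all of them, or different arms on different users. Repeating an arm averages out noise and personal taste. Varying the arms covers more of the arm space. No single user's history reveals which choice was made, yet the choice affects what every user learns from the others.

The Gang of Bandits model \cite{gob} relates users through a graph with Laplacian $L$. Wu and Amini \cite{wa} treat non-linear rewards in this model using the kernel
\[
K((x,u),(x',v))=[L_\rho^{-1}]_{uv}\,K_x(x,x'),\qquad L_\rho=L+\rho I,
\]
and they bound regret through the information gain $\gamma_T$ of the sequence played. To interpret the bound, they compute $\gamma_T$ when every user sees the same $m$ arms \cite[Section 4.4]{wa}:
\begin{equation}\label{eq:reg}
\gamma^{\rm reg}=\sum_{i=1}^n\sum_{j=1}^m\log\Big(1+\frac m\lambda\,\lambda_i^G\,\hat\nu_j\Big).
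\end{equation}
Here $\lambda$ is the noise variance, the $\lambda_i^G$ are the eigenvalues of $L_\rho^{-1}$, and the $m\hat\nu_j$ are those of the common Gram matrix. They observe numerically that \eqref{eq:reg} is close to the value under independent sampling. Appendix~\ref{app:related} reviews other related work.

We ask where the regular design stands among all designs, for the platform and for each user. For the platform it is always the least informative, so \eqref{eq:reg} is the most optimistic value to put in a regret bound. For individual users the answer depends on the user kernel, and it singles out the Laplacian. The regret proofs in \cite{wa} apply to any positive definite user kernel, so they cannot make this distinction.

Our contributions are as follows.
\begin{itemize}
\item We prove an alignment inequality for sums of Kronecker products, and we identify the smooth spectral criteria for which it holds (Theorem~\ref{thm:align}).
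\item For the Laplacian kernel we prove an exact decomposition of the users' errors (Theorem~\ref{thm:decomp}). We also determine the range of every group's information gain (Theorem~\ref{thm:group}) and compare each user's posterior precision (Theorem~\ref{thm:prec}).
\item We show that the comparison for individual users characterizes Laplacian kernels (Theorem~\ref{thm:char}).
\item We give sharp bounds on the accuracy of \eqref{eq:reg}. They imply that, on unweighted graphs, learners who share no data satisfy a regret bound of the form given in \cite{wa}, at a cost of $\sqrt{1+1/\rho}$ (Section~\ref{sec:cons}).
\end{itemize}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $e_u$ for the standard basis vectors, and $\preceq$ for the positive semidefinite (PSD) order. Eigenvalues are listed in decreasing order. For a matrix with blocks indexed by users, $M_{SV}$ has block rows $S$ and block columns $V$, and $M_{vv|S}=M_{vv}-M_{vS}M_{SS}^{-1}M_{Sv}$. An empty determinant equals $1$. A function $h$ on $(0,\infty)$ is \emph{operator monotone} if $0\prec X\preceq Y$ implies $h(X)\preceq h(Y)$.

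\section{Problem Formulation}

\subsection{Designs and the Multi-user Posterior}

Let $C\succ0$ be an $n\times n$ user kernel and put $Q=C^{-1}$. The \emph{Laplacian kernel} is the case $Q=L+\rho I$, where $\rho>0$ and $L$ is the Laplacian of a graph with weights $w_{uv}\ge0$ and $w_{uu}=0$. In that case we write $q_u=\rho+\sum_vw_{uv}$. The arm kernel $K_x$ has RKHS $\Hx$ and feature map $\varphi$. The reward functions $f_1,\dots,f_n$ have the centered Gaussian process prior with covariance $C_{uv}K_x(x,x')$. Rewards are observed with independent $N(0,\lambda)$ noise.

A \emph{design} is a list $(x_t,u_t)_{t\le T}$ of arms and users. Fix a finite-dimensional subspace of $\Hx$ containing every $\varphi(x_t)$, and identify it with $\R^r$. If $\Hx$ is finite-dimensional, as for a linear kernel or a finite arm pool, we take all of $\Hx$. The design enters the posterior covariance through the matrices
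\[
A_u=\frac1\lambda\sum_{t:\,u_t=u}\varphi(x_t)\varphi(x_t)^\top .
\]
Let $\theta_u\in\R^r$ be the coordinates of $f_u$ in the subspace. Then $\theta\sim N(0,C\otimes I_r)$, and the rest of $f$ is independent of $\theta$ and of the rewards. The posterior precision and covariance of $\theta$ are
\[
P=Q\otimes I_r+\diag(A_1,\dots,A_n),\qquad G=P^{-1}.
\]
The estimation error $\eta=\theta-\E[\theta\mid\text{rewards}]$ has law $N(0,G)$. When $\dim\Hx<\infty$, the norm $\|\eta_u\|$ is the RKHS distance from $f_u$ to its posterior mean.

The \emph{information gain of a group} $\emptyset\ne S\subseteq[n]$ is twice the mutual information between $(f_u)_{u\in S}$ and the rewards. With $V=[n]\setminus S$, it equals
\begin{equation}\label{eq:gs}
\gamma(S)=r\log\det C_{SS}-\log\det G_{SS}
=r\log\det C_{SS}+\log\det P-\log\det P_{VV}.
\end{equation}
For $S=[n]$ this is the information gain of \cite{wa}, the numerator of their effective dimension:
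\begin{equation}\label{eq:gt}
\gamma_T=\log\det\Big(I+\sum_u c_uc_u^\top\otimes A_u\Big),\qquad c_u=C^{1/2}e_u .
\end{equation}
The matrix $G$ and the numbers \eqref{eq:gs} depend only on the design. Inequalities between them therefore hold on every path of an adaptive algorithm.

\subsection{From the Regular Design to the Aligned Design}

Let $a_{u1}\ge\dots\ge a_{ur}$ be the eigenvalues of $A_u$, and put $a_j=(a_{1j},\dots,a_{nj})$. The nonzero $a_{uj}$ are the nonzero eigenvalues of user $u$'s own Gram matrix, divided by $\lambda$.

\begin{definition}[Aligned Design]
The aligned design replaces each $A_u$ by $A_u\dn=\diag(a_{u1},\dots,a_{ur})$. Its quantities are written $P\dn$, $G\dn$, $\eta\dn$ and $\gamma\dn$.
\end{definition}

Aligning rotates each user's features and leaves that user's Gram matrix unchanged. Suppose all users have the same Gram matrix. This happens, for example, when $K_x$ is stationary and the users see translates of one list of arms. Then the aligned design is a regular design, up to a common rotation, and $\gamma_T\dn$ equals \eqref{eq:reg}. For independent arms ($K_x=I$), aligning relabels each user's arms in decreasing order of pull counts. In general the aligned design is a benchmark in feature space, and it splits into $r$ scalar problems on the users.

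\section{Extremality of the Aligned Design}

\subsection{Total Information Gain}

\begin{theorem}[Alignment Inequality]\label{thm:align}
Let $F$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $F(0)=0$. Suppose $-F'$ is operator monotone. Then for all PSD matrices $B_1,\dots,B_n$ of a common size and all PSD matrices $A_1,\dots,A_n\in\R^{r\times r}$,
\begin{equation}\label{eq:align}
\tr F\Big(\sum_uB_u\otimes A_u\Big)\ \ge\ \tr F\Big(\sum_uB_u\otimes A_u\dn\Big).
\end{equation}
Conversely, if \eqref{eq:align} always holds for $n=3$ and $r=2$, then $-F'$ is operator monotone.
\end{theorem}

\begin{corollary}[Range of the Information Gain]\label{cor:range}
For every user kernel, arm kernel and design,
\[
\gamma_T\dn=\sum_j\log\det\big(I+C\diag(a_j)\big)\ \le\ \gamma_T\ \le\ \sum_{u,j}\log(1+C_{uu}a_{uj}).
\]
\end{corollary}

The lower bound is \eqref{eq:align} with $F(x)=\log(1+x)$, applied to \eqref{eq:gt}. The upper bound is Fischer's inequality, applied to the $T\times T$ kernel matrix with one block per user. It is attained when different users have orthogonal features. Neither bound can be improved if only the users' own Gram matrices are known.

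\begin{remark}
Two classical inequalities are limits of \eqref{eq:align} with $F(x)=\log(1+x/\epsilon)$ and $\epsilon\to0$. Scalars $B_u=1$ give Fiedler's inequality $\det(A_1+A_2)\ge\prod_j(a_{1j}+a_{2j})$ \cite{fiedler}. Rank-one $A_u$ and $B_u$ give Oppenheim's inequality $\det(C\circ M)\ge\det C\prod_uM_{uu}$ for the entrywise product of PSD matrices \cite{oppenheim}. The choice $F(x)=-x\log x$ shows that aligning the factors of a separable state cannot increase its von Neumann entropy.
\end{remark}

\subsection{All Users at Once}

A larger total does not imply that each user gains. For the Laplacian kernel each user does gain, in the following strong sense.

\begin{theorem}[Error Decomposition]\label{thm:decomp}
Let $C=L_\rho^{-1}$. For every graph, arm kernel and design, there is a compound Poisson vector $\xi\in[0,\infty)^n$, independent of $\eta$, such that
\begin{equation}\label{eq:decomp}
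\big(\|\eta_u\dn\|^2\big)_{u\in[n]}\ \overset{d}{=}\ \big(\|\eta_u\|^2+\xi_u\big)_{u\in[n]} .
\end{equation}
For every group $S$,
\begin{equation}\label{eq:void}
\gamma(S)-\gamma\dn(S)=-2\log\mathbb P\big(\xi_u=0\text{ for all }u\in S\big).
\end{equation}
If the graph is connected, then \eqref{eq:void} is strictly positive unless one orthogonal change of basis turns every $A_u$ into $A_u\dn$.
\end{theorem}

The two experiments can thus be coupled so that, almost surely, no user has a smaller error under the aligned design. In particular, aligning stochastically increases the error of the worst user and the number of users whose error exceeds a given threshold.

The best case for a group is also explicit.

\begin{theorem}[Range for Every Group]\label{thm:group}
Let $C=L_\rho^{-1}$. For every design and every group $S$,
\[
\gamma\dn(S)\ \le\ \gamma(S)\ \le\ \sum_{v,j}\log\frac{1+C_{vv}\,a_{vj}}{1+C_{vv|S}\,a_{vj}} .
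\]
The upper bound is attained, for all groups at once, when different users have orthogonal features.
\end{theorem}

\begin{remark}
The upper bound is not a consequence of submodularity in the observations, which fails for $\gamma(S)$. Take a star with center $c$, $N$ leaves, unit weights and $\rho=1/N$. Give the center no data, and let $\Pi_v$ project onto the span of the features of leaf $v$. In the limit $\lambda\to0$, a Schur complement gives $\gamma(\{c\})=\log\det(I+\kappa\sum_v\Pi_v)$, where $\kappa=C_{cc}/(1+\rho)$ tends to $1$ as $N\to\infty$. Let $z_0,\dots,z_N$ be orthonormal. Showing every leaf $z_0$ yields about $\log N$. So does showing each leaf $v$ the feature $z_0+\delta z_v$, for small $\delta>0$. Showing both yields about $N\log2$.
\end{remark}

For one user, the comparison covers the whole posterior spectrum.

\begin{theorem}[Posterior Precision]\label{thm:prec}
Let $C=L_\rho^{-1}$. For every user $u$ and every $l\le r$, the sum of the $l$ smallest eigenvalues of $(G_{uu})^{-1}$ is at least the corresponding sum for $(G\dn_{uu})^{-1}$.
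\end{theorem}

This relation is weak supermajorization. It implies that aligning cannot increase any symmetric, concave, coordinatewise increasing function of the precision eigenvalues $p_1,\dots,p_r$ \cite[Chapter 3]{moa}. The aligned design is therefore worst under the A-, D- and E-criteria of experimental design. It is also worst for recommendation. With a linear kernel on the unit sphere of $\R^r$ and a fixed design, the best recommendation to user $u$ has expected reward
\[
\E\Big(\sum_j(C_{uu}-1/p_j)Z_j^2\Big)^{1/2},\qquad Z\sim N(0,I_r),
\]
which is such a function.

\subsection{A Characterization of the Laplacian Kernel}

\begin{theorem}[Characterization]\label{thm:char}
For a user kernel $C\succ0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C=DL_\rho^{-1}D$ for some weighted graph, some $\rho>0$ and some invertible diagonal matrix $D$.
\item[(b)] For every arm kernel, noise level and design, $\eta$ and $\eta\dn$ can be coupled so that $\|\eta_u\|\le\|\eta_u\dn\|$ for all $u$.
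\item[(c)] With two independent arms, $\E\|\eta_u\|^2\le\E\|\eta_u\dn\|^2$ for every noise level, design and user.
\item[(d)] With two independent arms, $\gamma(\{u\})\ge\gamma\dn(\{u\})$ for every noise level, design and user.
\end{enumerate}
\end{theorem}

The matrix $D$ only changes the unit and sign of each user's reward.

\textbf{Example: the heat kernel.} One of the alternatives tested in \cite{wa} is $C=e^{-\tau L}$. On the path $1-2-3$, its eigenvalues are $1,e^{-\tau},e^{-3\tau}$, with eigenvectors $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$. Show one arm each to users 2 and 3, and let $\lambda\to0$. If the two arms coincide, then $\gamma(\{1\})=\log(C_{11}Q_{11})=3\tau+O(1)$ as $\tau\to\infty$. If they are independent, then
\[
\gamma(\{1\})=\sum_{v=2,3}\log\frac{C_{11}C_{vv}}{C_{11}C_{vv}-C_{1v}^2}=2\tau+O(1).
\]
Here user 1 gains from alignment, because this kernel extrapolates $f_1\approx2f_2-f_3$.

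\section{Consequences for the Regret Analysis}\label{sec:cons}

\subsection{Random Designs}

Independently sampled lists of arms have different Gram matrices. The comparison with the regular design still holds in expectation.

\begin{corollary}[Common Arms Are the Worst Coupling]\label{cor:random}
Let $K_x$ be bounded. Draw a design of at most $T$ rounds, independently of $f$ and the noise, so that all users' lists of arms have the same law. The lists may be dependent. Let ``reg'' refer to the design that shows user 1's list to everyone. Then $\E\gamma_T\ge\E\gamma^{\rm reg}$ for every user kernel. For the Laplacian kernel, $\E\gamma(S)\ge\E\gamma^{\rm reg}(S)$ for every group. If also $\dim\Hx<\infty$, then $\E\|\eta_u\|^2\le\E\|\eta_u^{\rm reg}\|^2$ for every user.
\end{corollary}

\subsection{Accuracy of the Regular Design}

Let $C=L_\rho^{-1}$, and define
\[
\chi=1+\frac{\max_{u,v}w_{uv}}{\rho},\qquad
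\gamma^{\rm deg}=\sum_u\log\det(I+A_u/q_u).
\]

\begin{corollary}[Two-sided Bound]\label{cor:chi}
For every design,
\begin{equation}\label{eq:chi}
\gamma^{\rm deg}\le\gamma_T\dn\le\gamma_T\le\sum_u\log\det(I+C_{uu}A_u)\le\chi\,\gamma^{\rm deg}.
\end{equation}
In the setting of Corollary~\ref{cor:random}, $\E\gamma^{\rm reg}\le\E\gamma_T\le\chi\,\E\gamma^{\rm reg}$. For every value of $\rho$ and of the maximal weight, the ratio $\gamma_T/\gamma_T\dn$ can be arbitrarily close to $\chi$.
\end{corollary}

When $\chi$ is bounded, this justifies the use of \eqref{eq:reg} on every graph. In the same regime, however, the information gain depends on the graph only through its degrees, up to the factor $\chi$. For example, take unit weights and $\rho=1$. On any design, a union of equal cliques and a connected regular graph of the same degree have information gains within a factor of two. Clusters can have a larger effect only when $\rho$ is small relative to the weights.

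\paragraph{Learners That Share No Data.}
Consider the frequentist setting of \cite{wa}. The reward function has norm at most $B_\rho$ in the multi-user RKHS, the noise is conditionally $\sigma^2$-sub-Gaussian, and the diagonal of $K$ is at most $K_{\max}$. Let each user $u$ run GP-UCB on that user's data alone, with kernel $C_{uu}K_x$ and failure probability $\delta/n$.

\begin{corollary}\label{cor:solo}
With probability at least $1-\delta$, the total regret of these learners is at most
\[
2\Big(B_\rho+\sqrt{\tfrac{\sigma^2}{\lambda}\big(\gamma_T+2\log\tfrac n\delta\big)}\Big)\sqrt{(\lambda+K_{\max})\,\chi\,T\gamma_T},
\]
where $\gamma_T$ is the multi-user information gain of the sequence they play.
\end{corollary}

Apart from $\sqrt\chi$ and the term $\log n$, this has the form of the guarantee for \texttt{LK-GP-UCB} in \cite[Theorem 4.2]{wa}. The comparison is between guarantees. It does not say that sharing data is useless.

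\appendix

\section{Related Work}\label{app:related}

\paragraph{Information Gain of Product Kernels}
Upper bounds in terms of the rank or similarity of the user kernel appear in \cite{ko,dds,dp,sessa}. Formulas such as \eqref{eq:reg} are available when all tasks are observed at the same inputs \cite{cg,wa}. For that design without noise, a task's prediction ignores the other tasks \cite{bcw}. This suggests that the design is inefficient, but it gives no comparison with other designs. We know of no earlier proof that it is extremal.

\paragraph{Matrix Rearrangement Inequalities}
Alhejji and Knill \cite{ak} study the alignment of tensor factors in quantum information, and we borrow their term. Alhejji \cite{alhejji} proves a majorization relation for a sum of two Kronecker products with both factors aligned. Theorem~\ref{thm:align} aligns one factor and allows any number of summands. Its converse, applied to $F(x)=-x^3$, shows that it cannot be strengthened to majorization for three summands. The link between operator monotone derivatives and submodular trace functions is known \cite{ahp,fg}. It corresponds to the case of commuting $A_u$.

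\paragraph{Loop Expansions}
Expanding a determinant over closed walks is the classical route to diamagnetic inequalities \cite{bfs}. Its relation to squared Gaussian fields and Poisson ensembles of loops is developed by Le Jan \cite{lejan}, and for vector-valued fields by Kassel and L\'evy \cite{kl}. Theorem~\ref{thm:decomp} uses this method. Our step is to compare two matrix potentials with the same spectrum at each vertex, and to show that the difference of their loop measures is nonnegative.

\paragraph{Inverse M-matrices}
For scalar Laplacian fields, variance reduction is submodular \cite{mgs,fg}. Such results concern one arm, or independent arms. The kernels in Theorem~\ref{thm:char}(a) are also the covariances of Gaussian vectors with infinitely divisible squares \cite{griffiths,bapat}. Our converse ends with a cycle-sign argument of the kind used there and in \cite{eisenbaum}.

\section{Proof of Theorem~\ref{thm:align}}

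\begin{proof}
We build the matrices $A_u$ from zero along a path on which they all grow in the same number of directions. We then compare derivatives along this path.

\paragraph{Step 1: The path.}
We may replace $F$ by $F(\cdot+\epsilon)-F(\epsilon)$ and let $\epsilon\to0$ at the end. So assume that $F$ is continuously differentiable near $[0,\infty)$, and that $0\preceq X\preceq Y$ implies $F'(X)\succeq F'(Y)$.

For $t\in[0,\infty)^n$, let $A_u(t)$ be $A_u$ with each eigenvalue $a$ replaced by $\min(a,t_u)$. Put
\[
M(t)=\sum_uB_u\otimes A_u(t),\qquad N(t)=\sum_ut_uB_u,\qquad g(t)=\tr F(N(t)).
\]
Since $A_u(t)\preceq t_uI$, we have $M(t)\preceq N(t)\otimes I$. Hence $F'(M(t))\succeq F'(N(t))\otimes I$.

\paragraph{Step 2: Comparing derivatives.}
Set $a_{r+1}=0$, and let $t$ move linearly from $a_{j+1}$ to $a_j$. On this segment $\dot t_u\ge0$. The derivative of $A_u(t)$ is $\dot t_u\Pi_{uj}$, where $\Pi_{uj}$ projects onto the first $j$ vectors of an ordered eigenbasis of $A_u$. Each $B_u\otimes\Pi_{uj}$ is PSD, so the derivative of $\tr F(M(t))$ is
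\[
\sum_u\dot t_u\tr\big[F'(M)(B_u\otimes\Pi_{uj})\big]\ \ge\ j\sum_u\dot t_u\tr\big[F'(N)B_u\big]=j\,\dot g .
\]
Integrate over the $r$ segments. Since $M(0)=0$, $g(0)=0$ and $A_u(a_1)=A_u$,
\[
\tr F\Big(\sum_uB_u\otimes A_u\Big)\ \ge\ \sum_{j=1}^rj\big(g(a_j)-g(a_{j+1})\big)=\sum_{j=1}^rg(a_j).
\]
The last sum is the right side of \eqref{eq:align}.

\paragraph{Step 3: The converse.}
Fix $x\in(0,\infty)^p$ and $z\in\R^p$. Take
\[
(B_1,B_2,B_3)=(\diag x,\ \mathbf1\mathbf1^\top,\ zz^\top),\qquad
(A_1,A_2,A_3)=(I_2,\ \diag(\epsilon,0),\ \diag(0,\epsilon)).
\]
With $\phi(s,t)=\tr F(B_1+sB_2+tB_3)$, inequality \eqref{eq:align} reads $\phi(\epsilon,0)+\phi(0,\epsilon)\ge\phi(\epsilon,\epsilon)+\phi(0,0)$. Divide by $\epsilon^2$ and let $\epsilon\to0$. The Daleckii--Krein formula gives
\[
0\ \ge\ \partial_s\partial_t\phi(0,0)=\sum_{i,k}\frac{F'(x_i)-F'(x_k)}{x_i-x_k}\,z_iz_k ,
\]
where the quotient means $F''(x_i)$ if $x_i=x_k$. So all matrices of divided differences of $-F'$ are PSD. By Loewner's theorem, this is equivalent to operator monotonicity. Both facts are in \cite[Section V.3]{bhatia}.
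\end{proof}

\section{Proofs for the Laplacian Kernel}

Put $R_u=(q_uI+A_u)^{-1}$. For a sequence $\mathbf v=(v_1,\dots,v_k)$ of users, write
\[
R_{\mathbf v}=R_{v_1}\cdots R_{v_k},\qquad w(\mathbf v)=w_{v_1v_2}\cdots w_{v_{k-1}v_k},\qquad w^\circ(\mathbf v)=w(\mathbf v)\,w_{v_kv_1},
\]
with $w(\mathbf v)=1$ when $k=1$. We use two standard lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Walk Expansions]\label{lem:walk}
For $V\subseteq[n]$ and $v,v'\in V$, the following series converge absolutely:
\begin{align}
[(P_{VV})^{-1}]_{vv'}&=\sum_{k\ge1}\ \sum_{\mathbf v\in V^k:\ v_1=v,\ v_k=v'}w(\mathbf v)R_{\mathbf v},\label{eq:open}\\
\log\det P_{VV}&=-\sum_{u\in V}\log\det R_u-\sum_{k\ge2}\frac1k\sum_{\mathbf v\in V^k}w^\circ(\mathbf v)\tr R_{\mathbf v}.\label{eq:closed}
\end{align}
\end{lemma}

\begin{lemma}[Trace Rearrangement]\label{lem:trace}
Let $X_1,\dots,X_k\in\R^{r\times r}$ be positive definite, and let $y_j$ be the product of their $j$-th largest eigenvalues. For every orthogonal projection $\Pi$ of rank $l$,
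\[
\tr(\Pi X_1\cdots X_k)\le y_1+\dots+y_l .
\]
If equality holds for $\Pi=I$, then the $X_i$ have a common orthonormal eigenbasis that lists the eigenvalues of each in decreasing order.
\end{lemma}

\subsection{Proof of the Error Decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
For $b\in[0,\infty)^n$, let $P(b)=P+\diag(b)\otimes I$, and define $P\dn(b)$ likewise. Put
\[
\psi_V(b)=\log\det P(b)_{VV}-\log\det P\dn(b)_{VV}.
\]

\paragraph{Step 1: $\psi_V$ is the Laplace transform of a nonnegative measure.}
Apply \eqref{eq:closed} to both terms, with $A_u+b_uI$ and $A_u\dn+b_uI$ in place of $A_u$. The first sums cancel, because they depend only on eigenvalues. In the second sums, substitute
\[
\big((q_u+b_u)I+A_u\big)^{-1}=\int_0^\infty e^{-t(q_u+b_u)}e^{-tA_u}\,dt .
\]
This gives
\[
\psi_V(b)=\sum_{k\ge2}\frac1k\sum_{\mathbf v\in V^k}w^\circ(\mathbf v)\int_{(0,\infty)^k}e^{-\sum_it_i(q_{v_i}+b_{v_i})}\,\Delta(\mathbf v,t)\,dt,
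\]
where
\[
\Delta(\mathbf v,t)=\tr\big(e^{-t_1A\dn_{v_1}}\cdots e^{-t_kA\dn_{v_k}}\big)-\tr\big(e^{-t_1A_{v_1}}\cdots e^{-t_kA_{v_k}}\big).
\]
The matrices in the first product are diagonal, with their entries in the same order. Lemma~\ref{lem:trace} therefore gives $\Delta\ge0$.

Define $\tau(\mathbf v,t)\in[0,\infty)^n$ by $\tau_u=\sum_{i:v_i=u}t_i$. Let $\nu$ be the image under $\tau$ of the nonnegative measure $k^{-1}w^\circ(\mathbf v)e^{-\sum_it_iq_{v_i}}\Delta(\mathbf v,t)\,dt$, summed over $k\ge2$ and $\mathbf v\in[n]^k$. A sequence lies in $V$ exactly when $\tau$ vanishes outside $V$. Hence
\begin{equation}\label{eq:laplace}
\psi_V(b)=\int_{\{\tau_u=0\text{ for all }u\notin V\}}e^{-\langle b,\tau\rangle}\,\nu(d\tau).
\end{equation}
In particular, $\nu$ has finite mass $\psi_{[n]}(0)$.

\paragraph{Step 2: The identity in law.}
Take a Poisson process with intensity $\nu/2$, independent of $\eta$, and let $\xi$ be twice the sum of its points. By \eqref{eq:laplace},
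\[
\E e^{-\langle b,\xi\rangle/2}=\exp\Big(\frac{\psi_{[n]}(b)-\psi_{[n]}(0)}2\Big)
=\Big(\frac{\det P(b)\,\det P\dn}{\det P\,\det P\dn(b)}\Big)^{1/2}.
\]
A Gaussian integral gives $\E\exp(-\frac12\sum_ub_u\|\eta_u\|^2)=(\det P/\det P(b))^{1/2}$, and likewise for $\eta\dn$. The two sides of \eqref{eq:decomp} thus have the same Laplace transform, and hence the same law.

\paragraph{Step 3: Information and strictness.}
By \eqref{eq:gs} and \eqref{eq:laplace},
\[
\gamma(S)-\gamma\dn(S)=\psi_{[n]}(0)-\psi_{[n]\setminus S}(0)=\nu\{\tau:\tau_u>0\text{ for some }u\in S\}.
\]
The vector $\xi$ vanishes on $S$ exactly when the Poisson process has no point in this set. This proves \eqref{eq:void}.

Suppose this mass is zero and the graph is connected. The case $n=1$ is trivial. Otherwise choose $\mathbf v$ that visits every user and has $w^\circ(\mathbf v)>0$. Then $\Delta(\mathbf v,t)=0$ for almost every $t$. The equality case of Lemma~\ref{lem:trace} gives a common ordered eigenbasis for all the $A_u$.
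\end{proof}

\subsection{Proof of the Range for Groups}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
The lower bound follows from \eqref{eq:void}. For the upper bound, we first show that data never increase the correlation between a user and a group:
\begin{equation}\label{eq:corr}
G_{vv|S}\ \succeq\ \frac{C_{vv|S}}{C_{vv}}\,G_{vv}.
\end{equation}
Both sides vanish if $v\in S$, so let $v\notin S$.

Let $Z$ be a nonempty set of users with complement $V$. For $u\in V$ and $z\in Z$, let $H^Z_{uz}$ be the $z$-block of $G_{uZ}(G_{ZZ})^{-1}$. Block inversion gives
\[
H^Z_{uz}=\sum_{v'\in V}[(P_{VV})^{-1}]_{uv'}\,w_{v'z}.
\]
For the empty design, $H^Z_{uz}=h^Z_{uz}I$, where $h^Z_{uz}$ is the $z$-entry of $C_{uZ}(C_{ZZ})^{-1}$. In \eqref{eq:open} all weights are nonnegative, and $\|R_u\|\le1/q_u$, with $R_u=I/q_u$ for the empty design. Therefore $\|H^Z_{uz}\|\le h^Z_{uz}$, and
\[
\big\|G_{vS}(G_{SS})^{-1}G_{Sv}(G_{vv})^{-1}\big\|=\Big\|\sum_{s\in S}H^S_{vs}H^{\{v\}}_{sv}\Big\|
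\le\sum_{s\in S}h^S_{vs}h^{\{v\}}_{sv}=1-\frac{C_{vv|S}}{C_{vv}} .
\]
The matrix on the left is similar to the symmetric matrix $I-(G_{vv})^{-1/2}G_{vv|S}(G_{vv})^{-1/2}$. Its eigenvalues are bounded by its norm, which proves \eqref{eq:corr}.

Now add $a\,yy^\top$ to $A_v$, where $a\ge0$ and $\|y\|=1$. Put $s=y^\top G_{vv}y$, so that $s\le C_{vv}$. By \eqref{eq:gs} and the matrix determinant lemma, $\gamma(S)$ increases by
\[
\log\frac{1+as}{1+a\,y^\top G_{vv|S}\,y}
\le\log\frac{1+as}{1+as\,C_{vv|S}/C_{vv}}
\le\log\frac{1+aC_{vv}}{1+aC_{vv|S}} .
\]
The first inequality is \eqref{eq:corr}. The second holds because the middle expression is nondecreasing in $s$. Start from the empty design and add the terms of the spectral decompositions of the $A_v$ one at a time. This gives the upper bound. If the $A_v$ have orthogonal ranges, each new direction is orthogonal to all earlier ones, and both inequalities are equalities.
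\end{proof}

\subsection{Proof of the Precision Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
Let $V=[n]\setminus\{u\}$. The Schur complement formula and \eqref{eq:open} give
\[
(G_{uu})^{-1}=q_uI+A_u-\sum_{k\ge1}\sum_{\mathbf v\in V^k}w_{uv_1}w(\mathbf v)w_{v_ku}\,R_{\mathbf v}.
\]
Let $\Pi$ be an orthogonal projection of rank $l$, and let $\Pi_l$ project onto the last $l$ coordinates. These coordinates carry the smallest eigenvalues of $A_u\dn$ and the largest eigenvalues of every $R_v\dn$. Thus $\tr(\Pi A_u)\ge\tr(\Pi_lA_u\dn)$. By Lemma~\ref{lem:trace}, also $\tr(\Pi R_{\mathbf v})\le\tr(\Pi_lR\dn_{\mathbf v})$. Hence
\[
\tr\big(\Pi\,(G_{uu})^{-1}\big)\ge\tr\big(\Pi_l\,(G\dn_{uu})^{-1}\big).
\]
The right side is at least the sum of the $l$ smallest eigenvalues of $(G\dn_{uu})^{-1}$. Minimizing the left side over $\Pi$ finishes the proof.
\end{proof}

\subsection{Proof of the Characterization}

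\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (a). The variables $\theta_u/D_{uu}$ have the Laplacian prior and design matrices $D_{uu}^2A_u$. This rescaling commutes with aligning. Theorem~\ref{thm:decomp} then gives (b) and (d), and (b) implies (c). It remains to derive (a) from (c) or from (d).

\paragraph{Step 1: A sign condition.}
With two independent arms, $A_u$ is the diagonal matrix of pull counts divided by $\lambda$. By density and continuity, the assumed inequality holds for all nonnegative diagonal $A_u$.

For $a\in[0,\infty)^n$, put $J=(Q+\diag a)^{-1}$. Take any three distinct users, labelled $1,2,3$. Give the two arms the weight vectors $a+\epsilon e_2$ and $a+\epsilon e_3$. Aligning replaces these by $a+\epsilon e_2+\epsilon e_3$ and $a$. Letting $\epsilon\to0$, condition (c) or (d) gives, respectively,
\begin{align*}
0&\le\partial_2\partial_3J_{11}=2J_{12}J_{23}J_{31},\\
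0&\le\partial_2\partial_3\log J_{11}=\frac{2J_{12}J_{23}J_{31}}{J_{11}}-\frac{J_{12}^2J_{13}^2}{J_{11}^2}.
\end{align*}
In both cases $J_{12}J_{23}J_{31}\ge0$, for all $a$ and all triples of users.

\paragraph{Step 2: No negative cycle.}
Join $u\ne v$ by an edge labelled $-Q_{uv}$ whenever $Q_{uv}\ne0$. Suppose some cycle has a negative product of labels, and let $Z$ be a shortest one. A chord would split $Z$ into two shorter cycles, one of them negative. So $Z$ has no chord.

Let $1,2,3$ be consecutive vertices of $Z$, and let $Y=Z\setminus\{1,2,3\}$. Let $\tilde Q$ be the Schur complement of $Q_{ZZ}$ onto $\{1,2,3\}$. Vertex 2 has no neighbour in $Y$, so $\tilde Q_{12}=Q_{12}$ and $\tilde Q_{23}=Q_{23}$. The matrix $Q_{YY}$ is tridiagonal. By Cramer's rule, $-\tilde Q_{31}$ is the product of the labels on the rest of the cycle, divided by $\det Q_{YY}>0$. Hence $(-\tilde Q_{12})(-\tilde Q_{23})(-\tilde Q_{31})<0$.

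Take $a=t$ on $\{1,2,3\}$ and $a=0$ on $Y$, and let $a\to\infty$ off $Z$. The corresponding $3\times3$ block of $J$ tends to $(\tilde Q+tI)^{-1}$. Its off-diagonal entries are $-\tilde Q_{uv}/t^2+O(t^{-3})$. For large $t$ this contradicts Step 1.

\paragraph{Step 3: Rescaling.}
All cycles are positive. Propagating signs along a spanning forest therefore gives a diagonal sign matrix $\Sigma$ such that $Q'=\Sigma Q\Sigma$ has nonpositive off-diagonal entries. The function $\frac12b^\top Q'b-\sum_u\log b_u$ attains its minimum on $(0,\infty)^n$. At the minimizer, $b_u(Q'b)_u=1$ for every $u$. With $D=\Sigma\diag(b)$, the matrix $DQD$ has nonpositive off-diagonal entries and row sums $1$. It equals $L+I$ for a weighted graph, and so $C=D(L+I)^{-1}D$.
\end{proof}

\section{Proofs for Section~\ref{sec:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $\Phi$ denote $\gamma_T$, $\gamma(S)$ or $-\tr G_{uu}$, as appropriate. Let $g(a)$ be its value when $r=1$ and $(A_1,\dots,A_n)=a$. Corollary~\ref{cor:range} and Theorem~\ref{thm:decomp} give $\Phi\ge\sum_jg(a_j)$. In the first two cases $g(0)=0$, so we may pad the spectra with zeros to a fixed length. In the third case $r=\dim\Hx$ is fixed.

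For diagonal designs with $r=2$, the same inequality reads $g(a)+g(a')\ge g(a\vee a')+g(a\wedge a')$. Thus $g$ is submodular. The Lorentz--Tchen inequality \cite{tchen} states that
\[
\E g(X_1,\dots,X_n)\ge\E g(X_1,\dots,X_1)
\]
for continuous submodular $g$ and bounded, identically distributed $X_u$. Apply it to $X_u=a_{uj}$ and sum over $j$. The right side becomes $\E\Phi^{\rm reg}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
Add the entries of $a_j$ to the diagonal of $Q$ one at a time. When user $u$ is reached, the current matrix $M$ has $M_{uu}=q_u$, so $[M^{-1}]_{uu}\ge1/q_u$. Its log-determinant therefore grows by at least $\log(1+a_{uj}/q_u)$. Summing over $u$ and $j$ gives $\gamma_T\dn\ge\gamma^{\rm deg}$. The next two inequalities in \eqref{eq:chi} are Corollary~\ref{cor:range}.

For the last inequality, discard the edges that do not meet $u$:
\[
\frac1{C_{uu}}=\min_{h:\,h_u=1}h^\top L_\rho h\ \ge\ \rho+\sum_v\frac{w_{uv}\,\rho}{w_{uv}+\rho}\ \ge\ \frac{q_u}\chi .
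\]
Then use $\log(1+\chi x)\le\chi\log(1+x)$. For random designs, $\gamma^{\rm deg}$ is a sum of single-user terms and has the same mean under both designs. So $\E\gamma_T\le\chi\,\E\gamma^{\rm deg}\le\chi\,\E\gamma^{\rm reg}$.

For sharpness, take the complete graph with all weights equal to $w$. Then $C=(I+\frac w\rho\mathbf1\mathbf1^\top)/(nw+\rho)$. Give the users mutually orthogonal rank-one matrices $A_u$ with eigenvalue $(nw+\rho)/\sqrt n$. As $n\to\infty$,
\[
\gamma_T=n\log(1+\chi/\sqrt n)\sim\chi\sqrt n,\qquad
\gamma_T\dn=(n-1)\log(1+1/\sqrt n)+O(\log n)\sim\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solo}]
We use the following confidence bound \cite[Theorem 4.1]{wa}, for a single user. Suppose the reward function has RKHS norm at most $B$ and the design is predictable. With probability at least $1-\delta'$, at all times and arms, the error of the posterior mean is at most
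\[
B+\sqrt{\sigma^2(\gamma+2\log(1/\delta'))/\lambda}
\]
times the posterior standard deviation. Here $\gamma$ is the current information gain. GP-UCB uses this multiplier.

By Cauchy--Schwarz, $\|f_u\|_{\Hx}^2\le C_{uu}B_\rho^2$. So $f_u$ has norm at most $B_\rho$ for the kernel $C_{uu}K_x$. The final information gain of learner $u$ is $\log\det(I+C_{uu}A_u)$, which is at most $\gamma_T$. Take $\delta'=\delta/n$, and let $\beta$ be the expression in large parentheses in the corollary.

On the event that all $n$ confidence bounds hold, the regret of round $t$ is at most $2\beta s_t$. Here $s_t$ is the active learner's posterior standard deviation at the arm played. Since $s_t^2\le(\lambda+K_{\max})\log(1+s_t^2/\lambda)$, the chain rule for log-determinants and \eqref{eq:chi} give
\[
\sum_ts_t^2\le(\lambda+K_{\max})\sum_u\log\det(I+C_{uu}A_u)\le(\lambda+K_{\max})\chi\gamma_T .
\]
The claim follows from Cauchy--Schwarz.
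\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $R=\diag(R_u)_{u\in V}$, and let $X$ have blocks $X_{uv}=w_{uv}R_u$ for $u,v\in V$. Then $P_{VV}=R^{-1}(I-X)$. For each $u$ we have $\sum_v\|X_{uv}\|\le1-\rho/q_u<1$. Hence the series
\[
(P_{VV})^{-1}=\sum_{k\ge0}X^kR,\qquad \log\det(I-X)=-\sum_{k\ge1}\frac{\tr X^k}k
\]
converge absolutely, even after $X^k$ is expanded into blocks. That expansion gives \eqref{eq:open} and \eqref{eq:closed}, since $\tr X=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $s_1\ge\dots\ge s_r>0$ be the singular values of $X_1\cdots X_k$. Von Neumann's trace inequality gives $\tr(\Pi X_1\cdots X_k)\le\sum_{j\le l}s_j$. Horn's inequality gives $\prod_{j\le i}s_j\le\prod_{j\le i}y_j$ for every $i$; see \cite{bhatia} for both. Therefore
\[
\sum_{j\le l}(y_j-s_j)\ \ge\ \sum_{j\le l}s_j\log(y_j/s_j)\ \ge\ 0 .
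\]
The first step uses $x-1\ge\log x$, and the second is summation by parts.

If equality holds for $\Pi=I$, the first step forces $s_1=y_1$. So some unit vector $z$ satisfies $\|X_1\cdots X_kz\|=\prod_i\|X_i\|$. Then $z$ is a top eigenvector of $X_k$, hence of $X_{k-1}$, and so on. The subspace $z^\perp$ is invariant under every $X_i$, and equality holds for the restrictions to it. Induction on $r$ completes the proof.
\end{proof}

\end{document}
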